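# Observability of linear discrete-time systems from $n$ irregular samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-output linear system of order $n$ needs at least $n$ output samples to reveal its state. This paper studies when $n$ irregular samples are enough. For an observable system with invertible state matrix, it is shown that any $n$ samples with sufficiently large gaps determine the state if and only if there is no pathological period. Complex and repeated eigenvalues are allowed. The required gap depends on the system and is not explicit, but it is independent of the length of the observation window. If the dimensions are fixed and the entries of the system are drawn independently and uniformly from $X$ consecutive fixed-point values, then with probability $1-O(X^{-1/8})$ any $n$ scalar measurements suffice, with no condition on the gaps. For rational systems with several outputs, it is undecidable whether a given number of arbitrary samples suffices.

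## I. Introduction

When measurements are expensive, or are triggered by outside events, the designer of a state estimator has little influence on their timing. It is then important to know how many samples guarantee that the state can be recovered, wherever they fall. For continuous-time linear systems, such guarantees are given in [2], [3]. In the presence of oscillating modes, they require a number of samples that grows with the observation window.

The discrete-time problem was posed by Krauss, Lopez and Müller [1]. They characterized the pathological periods and proved that any $n$ samples suffice for positive eigenvalues, as well as for second-order systems without such periods. For real eigenvalues without pathological periods, they obtained the bound $2n-1$. For general eigenvalues, their schemes use either equidistant samples or a structured set of $2^{n-1}$ samples. Less restrictive irregular schemes were left as an open problem.

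The question concerns zeros of linear recurrence sequences, a connection also used in [4]. Schmidt's theorem [5] implies that, without pathological periods, some number of arbitrary samples depending only on $n$ suffices. The bound in [6] is doubly exponential. The closest result on exactly $n$ samples is due to Schlickewei and Viola [7]. For simple eigenvalues without pathological periods, they bounded the number of exponent tuples in general position at which a generalized Vandermonde determinant vanishes. More recently, [9] counts solutions of a fixed recurrence that have a late zero, and [10] announces an algorithm for the zeros of one given integer sequence. Observability requires a statement about all initial states at once.

The contributions of this paper are as follows. First, we prove that for an observable, invertible system without pathological periods, any $n$ samples that are at least $L$ steps apart determine the state, where $L$ depends only on the system. The minimal number of samples is thus attained in the regime of infrequent measurements that motivates the problem. For simple eigenvalues, this rank statement can be deduced from [7] or from Laurent's work [8], and no novelty is claimed for that case. For repeated eigenvalues, a direct application of those methods needs gaps that grow with the logarithm of the window length. We remove this dependence by an induction over time scales. The same argument estimates the determinant when the eigenvalues are algebraic, and covers pathological periods caused by simple eigenvalues.

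Second, we show that typical finite-precision systems need no gap condition. For all but a fraction $O(X^{-1/8})$ of the integer systems of fixed dimensions in any box of side $X$, any $n$ scalar measurements determine the state, even if they come from different sensors at unrelated times. The proof provides a finite certificate for these infinitely many rank conditions.

Finally, we show that no algorithm computes the number of arbitrary samples needed by every rational multi-output system.

Section II formulates the problem. Sections III, IV and V contain the three results, and Section VI concludes. Two longer proofs and an example are given in the Appendix.

## II. Problem formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t), \tag{1}$$
with $A\in\mathbb R^{n\times n}$, $n\ge2$, and $C\in\mathbb R^{q\times n}$. The input is known, so only $(A,C)$ matters. A *schedule* $\tau$ is a list of integers $0\le t_1<\dots<t_l$. Its *gaps* are $d_k=t_{k+1}-t_k$.

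**Definition 1** (cf. [1]). A schedule is *observing* if
$$\mathcal O(\tau)=\begin{pmatrix}CA^{t_1}\\ \vdots\\ CA^{t_l}\end{pmatrix}$$
has rank $n$.

**Definition 2.** A positive integer $h$ is a *pathological period* if $\lambda^h=\lambda'^h$ for two distinct eigenvalues $\lambda,\lambda'$ of $A$.

Thus there is no pathological period exactly when no ratio of distinct eigenvalues is a root of unity. Section III uses the two standing assumptions of [1].

**Assumption 1.** The pair $(A,C)$ is observable.

**Assumption 2.** The matrix $A$ is invertible.

Let $q=1$ and let both assumptions hold. The entries of $CA^t$ then form a basis of the solutions of the recurrence given by the characteristic polynomial of $A$. Another basis consists of the functions $t^j\lambda^t$, where $\lambda$ is an eigenvalue and $j\geq 0$ is less than its multiplicity. Hence, for schedules of $n$ samples,
$$\det\mathcal O(\tau)=\omega\,\det\big[t_i^{\,j}\lambda^{t_i}\big]_{i,(\lambda,j)}, \tag{2}$$
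where $\omega\neq0$ does not depend on $\tau$.

## III. Infrequent sampling

### A. A non-cancellation lemma

The Laplace expansion of (2) leads to sums of the following kind. Let $n_1,\dots,n_m$ be positive integers with sum $n$. An *assignment* is a map $\sigma:\{1,\dots,n\}\to\{1,\dots,m\}$ that takes each value $s$ exactly $n_s$ times. Fix a set $\mathcal J\subseteq\{1,\dots,m\}$, complex constants $\kappa_\sigma$, and nonzero complex numbers $\mu_1,\dots,\mu_m$. Define
$$\Phi(\tau)=\sum_\sigma\kappa_\sigma V_\sigma\prod_{i=1}^n\mu_{\sigma(i)}^{t_i},\qquad V_\sigma=\prod_{\substack{i<j\\ \sigma(i)=\sigma(j)\in\mathcal J}}(t_j-t_i). \tag{3}$$

**Lemma 1.** Suppose that no ratio $\mu_s/\mu_{s'}$ with $s\ne s'$ is a root of unity. Suppose also that $\kappa_\sigma\neq0$ whenever every set $\sigma^{-1}(s)$ consists of consecutive integers.

(a) There is $L$ such that $\Phi(\tau)\ne0$ whenever all gaps are at least $L$.

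(b) If all $\mu_s$ and $\kappa_\sigma$ are algebraic, then for every $\varepsilon>0$ there is $L_\varepsilon$ such that
$$|\Phi(\tau)|\ge e^{-\varepsilon(t_n-t_1)}\max_\sigma\prod_i|\mu_{\sigma(i)}|^{t_i}$$
whenever all gaps are at least $L_\varepsilon$.

The proof is given in Appendix A. Its main difficulty is that one gap may be exponentially longer than another. The factors $V_\sigma$ are then not negligible compared with the exponentials of the shorter gap.

### B. Systems without pathological periods

**Theorem 1.** Consider (1) with $q=1$ under Assumptions 1 and 2. The following are equivalent.

(i) The system has no pathological period.

(ii) There is $L$ such that every schedule of $n$ samples with all gaps at least $L$ is observing.

Suppose that (i) holds and that the eigenvalues are algebraic. List them with multiplicity so that $|\lambda_1|\le\dots\le|\lambda_n|$. Then for every $\varepsilon>0$,
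$$\Big|\log|\det\mathcal O(\tau)|-\sum_{i=1}^n t_i\log|\lambda_i|\Big|\le\varepsilon(t_n-t_1) \tag{4}$$
whenever all gaps exceed a constant depending only on $\varepsilon$ and the system.

*Proof.* Let $h$ be pathological. If all $t_i$ are multiples of $h$, two columns of the matrix on the right of (2) coincide, as observed in [1]. Such schedules can have arbitrarily large gaps, so (ii) implies (i).

Assume (i). Let $\mu_1,\dots,\mu_m$ be the distinct eigenvalues, with multiplicities $n_s$. Expand (2) along the groups of columns that belong to the same eigenvalue. The minor of the group $\mu_s$ on a set $I$ of $n_s$ rows is
$$\prod_{i\in I}\mu_s^{t_i}\prod_{i<j,\ i,j\in I}(t_j-t_i).$$
Hence $\det\mathcal O(\tau)=\omega\Phi(\tau)$ with $\mathcal J=\{1,\dots,m\}$ and $\kappa_\sigma=\pm1$. Lemma 1(a) gives (ii).

By the rearrangement inequality, the maximum in Lemma 1(b) equals $\prod_i|\lambda_i|^{t_i}$. This gives the lower bound in (4). The upper bound follows from $V_\sigma\le(t_n-t_1)^{n^2}$. ∎

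For bounded measurement errors, the volume of the set of initial states consistent with the data is proportional to $1/|\det\mathcal O(\tau)|$. Estimate (4) says that oscillations do not affect the exponential order of this volume.

**Remark 1.** The implication from (i) to (ii) holds for every $q$. Each component of $CA^tx$ is a combination of the $n$ functions in (2). If it vanishes on the schedule, it therefore vanishes identically, and Assumption 1 gives $x=0$.

**Remark 2.** The constant $L$ cannot be bounded in terms of $n$. Take a real third-order system whose eigenvalues are $d$-th roots of the three roots of $z^3-z-1$. This cubic has Galois group $S_3$ and exactly one root outside the unit circle. Every ratio of two of its roots thus has a conjugate of modulus different from one, so (i) holds. However, $A^{3d}=A^d+I$, and the schedule $(0,d,3d)$ is not observing.

### C. Systems with pathological periods

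The regular scheme of [1] requires all gaps to equal one non-pathological period. For the following class, which includes all diagonalizable systems, large gaps need only be congruent to such a period.

**Theorem 2.** Consider (1) with $q=1$ under Assumptions 1 and 2. Suppose that whenever the ratio of two distinct eigenvalues is a root of unity, both eigenvalues are simple. Let $H$ be the least common multiple of the orders of these roots of unity, and let $\Delta\in\mathbb N$ be non-pathological. Then there is $L$ such that every schedule of $n$ samples with
$$d_k\ge L,\qquad d_k\equiv\Delta \pmod H,\qquad k=1,\dots,n-1,$$
is observing.

*Proof.* Since $A$ is invertible, we may take $t_1=0$. Group the eigenvalues into classes modulo roots of unity, with representatives $\mu_s$, and expand (2) along the classes. Let $\mathcal J$ index the classes containing only one distinct eigenvalue. Their minors are as in the proof of Theorem 1.

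Every other class consists of simple eigenvalues $\zeta_j\mu_s$ with $\zeta_j^H=1$. Its minor on the rows $I$ is
$$\det\big[\zeta_j^{(i-1)\Delta}\big]_{i\in I,\,j}\ \prod_{i\in I}\mu_s^{t_i}.$$
The first factor is independent of the schedule. If $I$ consists of consecutive integers, this factor is a nonzero multiple of the Vandermonde determinant of the distinct numbers $\zeta_j^\Delta$. Hence Lemma 1(a) applies. ∎

## IV. Arbitrary sampling of finite-precision systems

We now drop all conditions on the gaps and allow the sensors to be read at different times. A *measurement* is a pair $(k,t)$ with $1\le k\le q$ and $t\in\mathbb N_0$. It corresponds to the row $C_kA^t$, where $C_k$ is row $k$ of $C$.

**Definition 3.** The pair $(A,C)$ is *freely observable* if the rows of any $n$ distinct measurements are linearly independent.

Failure of this property confines $(A,C)$ to a countable union of hypersurfaces. This says nothing about models stored in a computer, since a countable union of hypersurfaces can contain every rational point. Scaling $A$ or $C$ by a nonzero number does not affect the property. Fixed-point models can therefore be treated as integer matrices.

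### A. A test modulo a prime

Let $A$ and $C$ be integer matrices and let $p>n$ be prime. Call $A$ *split* if its characteristic polynomial has $n$ distinct nonzero roots in $\mathbb F_p$. By Hensel's lemma, a split matrix can be written as
$$A=P\operatorname{diag}(\lambda_1,\dots,\lambda_n)P^{-1}$$
with $P$ invertible over the $p$-adic integers. Put
$$CP=(g_{kj}),\qquad w_j=(\lambda_j^{p-1}-1)/p .$$
For a list of measurements $(k_i,t_i)_{i=1}^n$, let $e_i$ be the number of indices $i'<i$ with $k_{i'}=k_i$ and $t_{i'}\equiv t_i \pmod{p-1}$. We say that $(A,C)$ *passes the test at $p$* for this list if $A$ is split and
$$\det\big[g_{k_ij}\,\lambda_j^{t_i}\,w_j^{e_i}\big]_{i,j}\not\equiv0\pmod p, \tag{5}$$
where $0^0=1$. The outcome depends only on $(A,C)$ modulo $p^2$, on the $k_i$, and on the $t_i$ modulo $p-1$.

The next lemma uses $p$-adic interpolation, as in Skolem's classical method.

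**Lemma 2.** If $(A,C)$ passes the test at $p$ for a list of $n$ distinct measurements, then their rows are linearly independent.

*Proof.* Multiplication by $P$ turns the rows into $(g_{k_ij}\lambda_j^{t_i})_j$. Group them by sensor $k$ and by residue $r$ modulo $p-1$. Within one group, the times are $r+(p-1)s_0,\ r+(p-1)s_1,\dots$ with distinct integers $s_0,s_1,\dots$. In terms of the $p$-adic logarithm and exponential,
$$\lambda_j^{r+(p-1)s}=\lambda_j^r\exp(s\ell_j),\qquad \ell_j=\log\lambda_j^{p-1}\equiv pw_j \pmod{p^2}.$$

Replace the row belonging to $s_e$ by $e!/p^e$ times the divided difference of the rows at $s_0,\dots,s_e$. This is an invertible triangular operation. The new entries are
$$g_{kj}\lambda_j^r\,\frac{e!}{p^e}\sum_{\nu\ge e}\frac{\ell_j^\nu}{\nu!}\,h_{\nu-e}(s_0,\dots,s_e), \tag{6}$$
where $h_\nu$ is the complete homogeneous symmetric polynomial of degree $\nu$.

For $e<\nu<p$, the valuation of $\ell_j^\nu/\nu!$ is at least $\nu\ge e+1$. For $\nu\ge p$, it is at least
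$$\nu-\frac{\nu-1}{p-1}\ge p-1\ge n\ge e+1.$$
Hence (6) is congruent to $g_{kj}\lambda_j^rw_j^e$ modulo $p$. The transformed matrix reduces to the matrix in (5) and is nonsingular. ∎

The factors $w_j^{e_i}$ keep the test useful when several sample times have the same residue. As a result, the following bound holds for all lists without exception.

**Lemma 3.** Let $p>4n^2$. For every list of $n$ measurements, the proportion of pairs $(A,C)$ modulo $p^2$ that pass the test at $p$ is at least
$$\rho=\frac{1}{2\,n!\,(2n)^n}.$$

*Proof.* The map $\lambda\mapsto(\lambda,w)\bmod p$ is a bijection from $(\mathbb Z/p^2)^\times$ to $\mathbb F_p^\times\times\mathbb F_p$. Choose the data $(\lambda,w,g_1,\dots,g_q)$ of the columns in (5) uniformly at random, one column at a time.

Given fewer than $n$ columns, take a nonzero vector $b\in\mathbb F_p^n$ that annihilates them. The next column lies outside their span if
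$$\sum_i b_i\,g_{k_i}\lambda^{t_i}w^{e_i}\ne0. \tag{7}$$
Choose $(k,e)=(k_i,e_i)$ for some $i$ with $b_i\ne0$. The coefficient of $g_kw^e$ in (7) is a nontrivial combination of at most $n$ powers of $\lambda$, with exponents distinct modulo $p-1$. By the Vandermonde determinant, it cannot vanish at $n$ consecutive powers of a primitive root. It is therefore nonzero for a fraction at least $1/n$ of all $\lambda\in\mathbb F_p^\times$. Excluding the values used in earlier columns leaves a fraction at least $3/(4n)$.

For each remaining $\lambda$, the coefficient of $g_k$ vanishes for at most $n-1$ values of $w$. For the other values, (7) holds with probability $1-1/p$. Each column thus succeeds with conditional probability at least
$$\frac3{4n}\Big(1-\frac np\Big)\ge\frac1{2n}.$$
Consequently, with probability at least $(2n)^{-n}$, the $\lambda_j$ are distinct modulo $p$ and (5) holds.

Every split matrix modulo $p^2$ has exactly $n!\,(p^2-p)^n$ representations $P\operatorname{diag}(\lambda_j)P^{-1}$. At least half of all matrices $P$ modulo $p^2$ are invertible, and $C\mapsto CP$ is a bijection for each of them. Counting the triples $(P,(\lambda_j),C)$ gives the claim. ∎

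### B. Typical systems

One prime handles a given list for only a small fraction of all systems. We therefore use many primes for which $p-1$ divides one comparatively small number. This device goes back to Erdős (see [13]) and was applied to exponential Diophantine equations in [14]. We need the following consequence of a theorem of Friedlander [12]: *as $Y\to\infty$, there are at least $Y^{1-o(1)}$ primes $p\le Y$ such that $p-1$ has no prime factor larger than $Y^{1/3}$.*

**Theorem 3.** For all $n,q$ there is a constant $c_{n,q}$ with the following property. Let the entries of $A\in\mathbb Z^{n\times n}$ and $C\in\mathbb Z^{q\times n}$ be independent, each uniformly distributed on an arbitrary interval of $X$ consecutive integers. Then $(A,C)$ is freely observable with probability at least $1-c_{n,q}X^{-1/8}$.

*Proof.* It suffices to treat large $X$. All $o(1)$ terms refer to $X\to\infty$ with $n,q$ fixed, and are uniform in the intervals.

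Let $Y=(\log X)^{5/2}$. Let $\mathcal P$ be the set of primes $4n^2<p\le Y$ for which $p-1$ has no prime factor larger than $Y^{1/3}$. Put $W=|\mathcal P|$, and let $M$ be the least common multiple of the numbers $p-1$, $p\in\mathcal P$. Then
$$W=Y^{1-o(1)},\qquad \log M\le Y^{1/3}\log Y=o(\log X).$$
Call a list of $n$ measurements with times reduced modulo $M$ a *pattern*. There are $(qM)^n=X^{o(1)}$ patterns. The tests at all primes of $\mathcal P$ depend on a list only through its pattern. By Lemma 2, $(A,C)$ is freely observable if it passes at least one of these tests for each pattern.

Fix a pattern. Let $\xi_p\in\{0,1\}$ indicate that the test at $p$ is passed, and let $\rho_p\ge\rho$ be its mean over all residues modulo $p^2$. Set
$$Z=\sum_{p\in\mathcal P}(\xi_p-\rho_p),\qquad r=\Big\lfloor\frac{3\log X}{14\log Y}\Big\rfloor .$$
Expand $Z^{2r}$ into $W^{2r}$ products. Each product is bounded by one in absolute value and has a period at most $Y^{4r}$ in each of the $n(n+q)$ entries. Its expectation thus differs from its mean over a full period by at most $2n(n+q)Y^{4r}/X$.

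By the Chinese remainder theorem, the mean over a full period is zero if some prime occurs exactly once. The remaining products involve at most $r$ distinct primes, so their number is at most $\binom Wr r^{2r}\le(3rW)^r$.

If no test is passed, then $|Z|\ge\rho W$. By Markov's inequality, this event has probability at most
$$\Big(\frac{3r}{\rho^2W}\Big)^r+2n(n+q)\,\rho^{-2r}\,\frac{Y^{4r}}{X}. \tag{8}$$
Here $Y^r=X^{3/14+o(1)}$, $r/W\le Y^{-3/5+o(1)}$, and $(3/\rho^2)^r=X^{o(1)}$. Thus (8) is at most $X^{-9/70+o(1)}+X^{-1/7+o(1)}$. Since $9/70>1/8$, summing over all patterns completes the proof. ∎

With the stated probability, the proof also produces a certificate: a table that assigns a successful prime to each pattern. It can be checked by finitely many modular computations. Appendix C gives an example.

**Remark 3.** The bound cannot decay faster than $1/X$. If $\operatorname{tr}A=0$, the Cayley–Hamilton theorem makes the measurements of one sensor at the times $0,\dots,n-2,n$ dependent. For intervals centered at zero, this event has probability of order $1/X$.

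The argument also gives a statement about sparse polynomials.

**Corollary 1.** Consider the monic integer polynomials of degree $n$ whose other coefficients lie in given intervals of $X$ consecutive integers. Only $O_n(X^{n-1/8})$ of them divide a nonzero polynomial with at most $n$ terms.

*Proof.* Use the test (5) with $q=1$, all $g_{1j}=1$, and $\lambda_j$ the $p$-adic roots of the polynomial. Each split polynomial modulo $p^2$ arises from $n!$ ordered tuples of roots, and $(1-1/p)^n\ge1/2$. Hence Lemma 3 holds with the same $\rho$. The proof of Theorem 3 shows that, apart from $O_n(X^{n-1/8})$ exceptions, $\det[\lambda_j^{t_i}]\ne0$ for all distinct $t_1,\dots,t_n$. This excludes a nonzero multiple with at most $n$ terms. ∎

## V. Undecidability for multi-output systems

When several outputs are read at each sample time, fewer than $n$ times may suffice. For the systems of Theorem 3, any $\lceil n/q\rceil$ times do. In general, the set of failing schedules can be as complicated as the solution set of a Diophantine equation.

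**Lemma 4.** Let $N\ge2$. Let $G\in\mathbb Q[t_1,\dots,t_N]$ be symmetric and invariant under a common shift of its variables. One can compute an observable rational pair $(A,C)$, with all eigenvalues of $A$ equal to one, such that a schedule $\tau$ of $N$ samples is observing if and only if $G(\tau)\ne0$.

The proof is given in Appendix B.

**Theorem 4.** There is a fixed $N$ for which the following problem is undecidable: given an observable rational pair $(A,C)$ of arbitrary dimensions, with all eigenvalues equal to one, decide whether every schedule of $N$ samples is observing. It is also undecidable whether this holds for all such schedules with sufficiently large gaps.

*Proof.* There is a fixed $r$ for which it is undecidable whether a polynomial $f\in\mathbb Z[z_1,\dots,z_r]$ has an integer zero [15]. Put $N=3r$ and apply Lemma 4 to
$$G=\prod_{\pi\in S_N}f\Big(\big(t_{\pi(3k-2)}-2t_{\pi(3k-1)}+t_{\pi(3k)}\big)_{k=1}^r\Big).$$
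If $f$ has no integer zero, every schedule of $N$ samples is observing. If $f(z)=0$ with $z\in\mathbb Z^r$, then for every large integer $s$ the schedule
$$t_{3k-2}=(3k-2)s,\qquad t_{3k-1}=(3k-1)s,\qquad t_{3k}=3ks+z_k$$
is not observing. Its gaps tend to infinity with $s$. ∎

## VI. Conclusion

For observable, invertible systems without pathological periods, any $n$ sufficiently separated samples determine the state, whatever the eigenvalues and Jordan structure. For typical finite-precision systems, any $n$ scalar measurements do so. For multi-output systems in general, the least sufficient number of arbitrary samples is not computable.

Two quantitative questions remain open here. The proof of Theorem 1 rests on the subspace theorem and gives no value for $L$. The constant in Theorem 3 grows rapidly with $n$, and we have not shown that a word length polynomial in $n$ suffices.

## Appendix

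### A. Proof of Lemma 1

We first prove (b), and then deduce (a) by specialization.

**The arithmetic input.** Let $F\subset\mathbb C$ be a number field containing all $\mu_s$ and $\kappa_\sigma$. Normalize its absolute values $|\cdot|_v$ in the standard way, so that the product formula holds. One of them is a fixed positive power of the complex modulus.

Choose $a\in\mathbb N$ such that $a\xi$ and $a/\xi$ are algebraic integers for every nonzero $\xi$ among the $\mu_s,\kappa_\sigma$. Let $S$ consist of the archimedean places and the places dividing $a$. Then $a$ and all these $\xi$ are $S$-units.

We use Evertse's theorem [11, Theorem 2], which is restated and applied to single recurrence sequences in [16]. *For $v\in S$, $l\in\mathbb N$ and $\eta>0$, there is $c>0$ such that*
$$|y_1+\dots+y_l|_v\prod_{j=1}^l\prod_{w\in S}|y_j|_w\ \ge\ c\,\|y\|^{-\eta}\max_j|y_j|_v$$
*for all algebraic integers $y_1,\dots,y_l\in F$ with no vanishing nonempty subsum. Here $\|y\|$ is the largest modulus of a conjugate of any $y_j$.*

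Now let $T\to\infty$ along a sequence. Suppose that each $y_j$ is a positive integer of size $e^{o(T)}$, times a nonzero $\kappa_\sigma$, times $O(T)$ factors $\mu_s^{\pm1}$. Multiplication by a common power $a^{O(T)}$ makes all $y_j$ integral, with $\|y\|\le e^{O(T)}$ and $\prod_{w\in S}|y_j|_w\le e^{o(T)}$. Since $\eta$ is arbitrary, in the absence of vanishing subsums we obtain
$$|y_1+\dots+y_l|_v\ge e^{-o(T)}\max_j|y_j|_v\qquad(v\in S). \tag{9}$$

**Ordering the modes.** By Kronecker's theorem, the vectors $(\log|\mu_s|_v)_{v\in S}$ are distinct. Choose small generic real numbers $\alpha_v$ and put
$$\gamma(x)=\log|x|+\sum_{v\in S}\alpha_v\log|x|_v .$$
After renumbering, we then have both $\gamma(\mu_1)<\dots<\gamma(\mu_m)$ and $|\mu_1|\le\dots\le|\mu_m|$. Let $\sigma_0$ be the nondecreasing assignment. By hypothesis, $\kappa_{\sigma_0}\neq0$. Define
$$x_\sigma=\prod_{i=1}^n\Big(\frac{\mu_{\sigma(i)}}{\mu_{\sigma_0(i)}}\Big)^{t_i}=\prod_{k=1}^{n-1}\beta_{\sigma,k}^{\,d_k},\qquad \beta_{\sigma,k}=\prod_{i>k}\frac{\mu_{\sigma(i)}}{\mu_{\sigma_0(i)}}. \tag{10}$$

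Say that $\sigma$ *respects the cut* $k$ if $(\sigma(i))_{i>k}$ is a rearrangement of $(\sigma_0(i))_{i>k}$. In that case $\beta_{\sigma,k}=1$. Otherwise $\gamma(\beta_{\sigma,k})<0$, because $\sigma_0$ places the largest values last. In both cases $|\beta_{\sigma,k}|\le1$. Hence $|x_\sigma|\le1$, and $\sigma_0$ attains the maximum in (b).

**The induction statement.** A set of cuts $K\subseteq\{1,\dots,n-1\}$ divides $\{1,\dots,n\}$ into intervals, called *blocks*. Let $\Sigma_K$ be the set of assignments respecting all cuts in $K$. On each block, all these assignments take each value equally often.

Call a set $E$ of pairs $i<j$ *$K$-compatible* if it contains all pairs within each block and, for any two blocks, all or none of the pairs between them. Such a set remains compatible when cuts are added. Let $V_{\sigma,E}$ be the product of those factors of $V_\sigma$ whose pair lies in $E$. Put
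$$\Phi_{K,E}=\sum_{\sigma\in\Sigma_K}\kappa_\sigma V_{\sigma,E}\,x_\sigma,\qquad T_K=\sum_{k\notin K}d_k .$$

We claim that for every $K$, every $K$-compatible $E$, and every $\varepsilon>0$,
$$|\Phi_{K,E}|\ge|\kappa_{\sigma_0}|\,e^{-\varepsilon T_K} \tag{11}$$
once all gaps are large enough. For $K=\emptyset$, this proves (b), after decreasing $\varepsilon$ to absorb the constant.

We use downward induction on $|K|$. If $K$ contains all cuts, then $\Sigma_K=\{\sigma_0\}$, and (11) holds because $V_{\sigma_0,E}\ge1$. Now let $K$ be a proper subset. Suppose that (11) fails along a sequence of schedules whose smallest gap tends to infinity. Then $T:=T_K\to\infty$. We pass to subsequences without further mention, and write $c_1,c_2,\dots$ for positive constants.

*Step 1: remove the factors between remote blocks.* For blocks $I<J$, let $R_{IJ}=t_{\min J}-t_{\max I}$. Then
$$R_{IJ}\le t_j-t_i\le R_{IJ}+T\qquad(i\in I,\ j\in J).$$
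We may assume that each pair of blocks satisfies either $\log R_{IJ}=o(T)$ or $\log R_{IJ}\ge c_1T$. Call the blocks *remote* in the second case. Delete from $E$ all pairs between remote blocks. The resulting set $E'$ is $K$-compatible, and
$$1\le V_{\sigma,E'}\le e^{o(T)}. \tag{12}$$

Each deleted factor equals $R_{IJ}(1+O(Te^{-c_1T}))$. The number of factors deleted between two given blocks is the same for all $\sigma\in\Sigma_K$. Therefore
$$V_{\sigma,E}=Q\,V_{\sigma,E'}\big(1+O(Te^{-c_1T})\big),$$
where $Q\ge1$ does not depend on $\sigma$. Using (12), $|x_\sigma|\le1$, and the failure of (11), we obtain
$$|\Phi_{K,E'}|\le|\Phi_{K,E}|/Q+e^{-c_1T+o(T)}\le e^{-c_2T}. \tag{13}$$

*Step 2: cut at the long gaps.* We may assume that each $k\notin K$ satisfies either $d_k=o(T)$ or $d_k\ge c_3T$. At least one $k$ is of the second kind. Add all such $k$ to $K$, obtaining a strictly larger set $K'$. By (10),
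$$\begin{aligned}&\log|x_\sigma|_v=o(T)\ \text{ for all }v\in S&&\text{if }\sigma\in\Sigma_{K'},\\ &\gamma(x_\sigma)\le-c_4T&&\text{if }\sigma\in\Sigma_K\setminus\Sigma_{K'}.\end{aligned} \tag{14}$$
By the induction hypothesis, $\Phi_{K',E'}\neq0$ from some point of the sequence on.

*Step 3: separate the subsums.* Consider the nonzero terms $y_\sigma=\kappa_\sigma V_{\sigma,E'}x_\sigma$ with $\sigma\in\Sigma_K$. In (10), only gaps with $k\notin K$ contribute to these terms. Together with (12), this shows that they have the form required for (9).

Partition the terms into minimal vanishing subsums and a possibly empty remainder with no vanishing subsum. We may assume that the partition is constant along the sequence.

Let $\sigma,\sigma'$ belong to one minimal vanishing subsum. Apply (9) to that subsum with $y_{\sigma'}$ omitted. This gives $|y_{\sigma'}|_v\ge e^{-o(T)}|y_\sigma|_v$ for every $v\in S$. By symmetry and (12), it follows that $\gamma(x_\sigma)-\gamma(x_{\sigma'})=o(T)$. By (14), every minimal vanishing subsum thus lies entirely inside or entirely outside $\Sigma_{K'}$.

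The terms in $\Sigma_{K'}$ sum to $\Phi_{K',E'}\neq0$. Hence the remainder contains some $\sigma\in\Sigma_{K'}$. Applying (9) to the remainder, with the complex modulus, yields
$$|\Phi_{K,E'}|\ge e^{-o(T)}|y_\sigma|\ge e^{-o(T)}.$$
This contradicts (13) and proves (b).

**Proof of (a).** Let $\mathcal R\subset\mathbb C$ be the $\mathbb Q$-algebra generated by the $\mu_s$, the nonzero $\kappa_\sigma$, and their inverses. By Noether normalization, $\mathcal R$ is generated by finitely many elements, say $\delta$, as a module over a polynomial subring $\mathbb Q[z_1,\dots,z_r]$.

Choose $h\in\mathbb N$ such that $\zeta^h=1$ for all roots of unity $\zeta$ of degree at most $\delta$. The element
$$b=\prod_{s<s'}(\mu_s^h-\mu_{s'}^h)$$
is nonzero and integral over $\mathbb Q[z]$. It therefore divides, in $\mathcal R$, a nonzero polynomial of $\mathbb Q[z]$. Choose a rational point where that polynomial does not vanish. Evaluation at this point extends to a homomorphism $\psi:\mathcal R\to\overline{\mathbb Q}$ whose image has degree at most $\delta$, and $\psi(b)\ne0$.

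Consequently, no ratio $\psi(\mu_s)/\psi(\mu_{s'})$ with $s\ne s'$ is a root of unity, and the nonzero $\kappa_\sigma$ have nonzero images. Part (b) gives $\psi(\Phi(\tau))\neq0$ for all sufficiently large gaps. Hence $\Phi(\tau)\neq0$. ∎

### B. Proof of Lemma 4

A *readout* of a list of polynomials in $z$ is a rational linear combination of these polynomials and their derivatives. A *cascade* is a finite system of equations
$$y_0^{(N+1)}=0,\qquad y_k^{(N)}=R_k(y_0,\dots,y_{k-1})\quad(k=1,\dots,r)$$
for polynomials $y_k\in\mathbb R[z]$, where each $R_k$ is a readout.

Fix a schedule $\tau$ of $N$ samples and put $P(z)=\prod_i(z-t_i)$. There is exactly one polynomial with a prescribed polynomial $N$-th derivative that vanishes on $\tau$. Hence the solutions of a cascade that vanish on $\tau$ in every component form a line. This line is spanned by the *normalized solution*, for which $y_0=P$.

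Call $f(z,\tau)$ *realizable* if some cascade and readout, both independent of $\tau$, give the value $f$ on the normalized solution for every $\tau$. The functions $P$ and $1=P^{(N)}/N!$ are realizable. There are three closure rules.

1. Rational linear combinations and $z$-derivatives of realizable functions are realizable. To see this, join the cascades along $y_0$.
2. If $f$ is realizable, so is the polynomial that vanishes on $\tau$ and has $N$-th derivative $f$. This requires one additional equation.
3. If $f$ and $g$ are realizable and $g$ does not depend on $z$, then $gf$ is realizable. Indeed, rule 2 applied to $N!\,g$ gives $gP$. Append a copy of the cascade for $f$, with this new component in place of $y_0$.

Let $\zeta=z-(t_1+\dots+t_N)/N$, and write
$$P=\zeta^N+a_2\zeta^{N-2}+\dots+a_N .$$
Then $\zeta=P^{(N-1)}/N!$ is realizable. Since $(\zeta P)^{(N)}=(N+1)!\,\zeta$, rule 2 shows that $\zeta P$ is realizable. For $2\le j\le N$,
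$$\frac{j!}{N!}P^{(N-j)}=\zeta^j+\binom Nj^{-1}a_j+\cdots,$$
$$\frac{j!}{(N+1)!}(\zeta P)^{(N+1-j)}=\zeta^j+\binom{N+1}j^{-1}a_j+\cdots.$$
The omitted terms are rational multiples of $a_l\zeta^{j-l}$ with $2\le l<j$. The two binomial coefficients differ. By induction on $j$ and rules 1 and 3, both $\zeta^j$ and $a_j$ are therefore realizable.

Since $G$ is symmetric and shift invariant, it is a rational polynomial in $a_2,\dots,a_N$. Thus $G$ is realized by some cascade and some readout $R$.

Let $\mathcal M$ be the space of all solutions of this cascade on which $R$ vanishes identically, with no condition at the sample times. By appending an unused equation $y^{(N)}=0$, we may assume $\mathcal M\ne0$. This space is finite-dimensional, has a computable rational basis, and is invariant under $z\mapsto z+1$. Take it as the state space, with $A$ the shift and $C$ the evaluation of all components at zero.

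All eigenvalues of $A$ equal one, and $CA^t$ is evaluation at $t$. The pair is observable, because a polynomial vanishing on $\mathbb N_0$ is zero. Finally, $\mathcal O(\tau)$ has a nonzero kernel exactly when the normalized solution belongs to $\mathcal M$, that is, when $G(\tau)=0$. ∎

### C. Numerical example for Section IV

Let $n=3$, $q=1$ and $p=5$. Suppose that the characteristic polynomial of $A$ has integer coefficients and is congruent to $z^3-6z^2+6z-1$ modulo $25$. By (2), it suffices to apply the test with all $g_{1j}=1$. The roots modulo $25$ are $1,22,8$, so that
$$(\lambda_j)\equiv(1,2,3),\qquad (w_j)\equiv(0,1,4)\pmod 5 .$$

If the three sample times are distinct modulo $4$, their residues are cyclically consecutive. Then (5) is a nonzero multiple of a Vandermonde determinant.

Otherwise, after reordering the rows and scaling the columns, two rows are $(1,1,1)$ and $(0,1,4)$. The third row $v$ is one of $(\lambda_j)$, $(\lambda_j^2)$, $(\lambda_j^3)$, $(w_j^2)$. The determinant is $v_2+v_3-2v_1$ modulo $5$, which takes the values $3,1,3,2$, respectively.

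Hence any three samples determine the state of every observable system with such a characteristic polynomial. An example with oscillating modes is $z^3-6z^2+31z-1$.
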